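# An entropy law for the depth and context length of self-attention solvers of three-dimensional analytic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many softmax attention blocks, each acting on $N$ tokens, are needed to approximate the solution map of an ordinary differential equation over a time horizon $T$. For every real-analytic flow on a compact forward-invariant set in $\mathbb R^3$, the answer is $(h+o(1))\,T/\log N$, as $T\to\infty$ and then the tolerance tends to zero. The constant $h$ is the topological entropy for uniform error, and the Kolmogorov–Sinai entropy for mean error under an ergodic measure. The networks have feed-forward parts of bounded depth, widths and attention logits at most $P$, and weights at most $2^P$, where $\log T\ll\log P\ll\log N\ll T$. No hyperbolicity is assumed, and identical single-head blocks attain the optimum. In dimension $d>3$ we determine the constant within a factor $d-2$. Dropping the bound on the logits costs at most a factor two in the lower bound.

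## 1 Introduction

### 1.1 Attention as a time integrator

**Problem setup.** Consider
$$\dot x=b(x),\qquad x(0)\in\Omega\subset\mathbb R^d,\qquad 0\le t\le T,\tag{1}$$
with flow $\Phi_t$. A network receives $(x,t)$ and should return $\Phi_t(x)$.

The AttnPINNs of Song [1] apply $M$ identical residual attention blocks to a sequence of $N$ tokens. Following Geneva and Zabaras [2], their analysis treats a block as one Adams–Bashforth step, valid for all solutions at once. This leads to about $T/\Delta t$ blocks. The experiments in [1] suggest that a longer context can replace some depth. They leave open the rate of exchange, and whether attention can skip ahead on a chaotic problem such as their Lorenz example.

We answer both questions. For analytic flows in dimension three, under the size restrictions of Section 2.1 and in the regime stated in the abstract, the optimal network satisfies
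$$M\log N=(h+o(1))\,T .$$
Thus a block can advance a chaotic flow by time $(\log N)/h$, and asymptotically by no more. The initial state must be an input for this to hold, since a single trajectory can simply be stored.

### 1.2 Earlier work

**(I) Depth bounds from dynamics.** Telgarsky [3] separated depths by counting oscillations. Periodic points and topological entropy were used for this purpose in [4, 5]. Those bounds concern interval maps and feed-forward networks with piecewise polynomial activations. We treat softmax attention and flows, and match the constant by a construction. Simulating networks by rational functions, using Newman's theorem [6], is an idea from [7, 8].

**(II) Depth of transformers.** A finite automaton can be run for $T$ steps in depth $O(\log T)$ [9]. Multilayer lower bounds for discrete tasks are known under complexity conjectures [10], and unconditionally for constant-depth decoders of finite precision [11]. The VC-dimension bound of [12] uses the fact that one retrieval supplies about $\log N$ bits. Our lower bound is unconditional and applies to growing depth. It uses real inputs and says nothing about Boolean circuits.

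**(III) Parallel time integration.** Tabulating short trajectories and then chaining them goes back to Nievergelt [13]. For optimization-based parallel evaluation, [14] identifies the largest Lyapunov exponent as the governing quantity. For the best possible attention network, we find that entropy plays this role.

### 1.3 Tools from dynamics

**Assumption 1.** *The set $\Omega$ is compact, $\Phi_t\Omega\subset\Omega$ for $t\ge0$, and $b$ is real analytic near $\Omega$.*

This is assumed throughout. We cut off $b$ away from $\Omega$ and regard it as a smooth field on a flat torus. Put $f=\Phi_1$ and
$$B_n(x,a)=\{y:\ |f^ix-f^iy|<a\ \text{ for }0\le i<n\}.$$

Let $\mu$ be an ergodic invariant probability measure of the flow on $\Omega$. It is ergodic for all but countably many of the maps $\Phi_t$. After rescaling time we may therefore assume it is ergodic for $f$. Write $h_\mu$ for its entropy, $u=u(\mu)$ for its number of positive Lyapunov exponents counted with multiplicity, and $h_{\rm top}$ for the topological entropy of $f|_\Omega$. Logarithms are natural.

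**(T1) Covering numbers** [15, 16]. Fix $a,\eta,\beta>0$. For large $n$, the set $\Omega$ is covered by $e^{(h_{\rm top}+\eta)n}$ balls $B_n(\cdot,a)$, and some set of $\mu$-measure at least $1-\beta$ is covered by $e^{(h_\mu+\eta)n}$ of them. Also $h_{\rm top}=\sup_\mu h_\mu$.

**(T2) Yomdin's theorem** [17, 18]. For $\eta>0$ and $r\in\mathbb N$ there is $\varepsilon_1>0$ with the following property. Let $\gamma$ be a smooth map from $[0,1]^k$ to the torus, with $k\le d$. Every set $\gamma^{-1}B_n(x,\varepsilon_1)$ is covered by the images of at most $Ce^{\eta n}$ maps $\psi:[0,1]^k\to[0,1]^k$ of class $C^r$ with
$$\|D^j(f^i\circ\gamma\circ\psi)\|\le1\qquad(1\le j\le r,\ \ 0\le i<n).$$
The constant $C$ depends on $\gamma$ only through bounds for finitely many derivatives.

**(T3) Entropy on unstable manifolds** [19, §7.2]. Let $h_\mu>0$. Let $\xi$ be a measurable partition subordinate to the unstable manifolds $W^u$, with conditional measures $\mu_x$. Let $B^u_n(x,\rho)\subset W^u(x)$ be defined like $B_n$, using distance along the leaves. Then, almost everywhere,
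$$\lim_{\rho\to0}\liminf_{n\to\infty}-\tfrac1n\log\mu_x\big(B^u_n(x,\rho)\big)=h_\mu .$$

The local unstable manifolds are analytic. To see this, extend $b$ holomorphically near $\Omega$, cut it off, and apply Pesin's theorem [20] in $\mathbb C^d$. The resulting local manifolds are Lipschitz graphs over the complexified unstable spaces. Their tangent vectors are characterized by backward contraction, so their tangent spaces are complex and the graphs are holomorphic. They are invariant under conjugation, and their real points form the real local manifolds. Their radii are bounded below on sets of measure close to one.

Finally,
$$h_\mu>0\quad\Longrightarrow\quad 1\le u(\mu)\le d-2.\tag{2}$$
Indeed, Ruelle's inequality [20] for $f$ and $f^{-1}$ gives one positive and one negative exponent, and the flow direction has exponent zero.

## 2 Framework and analysis

### 2.1 The networks

Fix $\ell\ge2$. A *feed-forward map* has at most $\ell$ hidden layers of tanh or ReLU units. Affine maps are included.

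**Component 1: Tokens.** The initial tokens are $U_j=\mathcal E_j(x,t)$, $1\le j\le N$, for arbitrary feed-forward maps $\mathcal E_j$. This allows shifted inputs, a pretrained network, lifting and positional encodings.

**Component 2: Attention blocks.** Each of the $M\ge1$ blocks performs
$$U_i\ \leftarrow\ U_i+\sum_{\rm heads}\frac{\sum_j e^{a_{ij}}\mathcal F_v(U_j)}{\sum_j e^{a_{ij}}},\qquad a_{ij}=\langle\mathcal F_q(U_i),\mathcal F_k(U_j)\rangle .\tag{3}$$
A residual feed-forward map may follow. The feed-forward maps $\mathcal F_q,\mathcal F_k,\mathcal F_v$ may differ between heads and blocks.

**Component 3: Output.** A feed-forward map of the last token gives $\mathcal N(x,t)$.

The network has *size $P$* if:

- **(a)** the widths, token dimension and number of heads are at most $P$;
- **(b)** all parameters are real numbers of modulus at most $2^P$;
- **(c)** $|a_{ij}|\le P$ for all inputs in $\Omega\times[0,T]$.

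We use the uniform and mean errors
$$E_\infty=\sup_{\Omega\times[0,T]}|\mathcal N(x,t)-\Phi_tx|,\qquad E_\mu=\frac1T\int_0^T\!\!\int|\mathcal N(x,t)-\Phi_tx|\,d\mu\,dt .$$

When $P\gg T$, condition (b) lets one layer have a larger Lipschitz constant than $\Phi_T$. Comparing Lipschitz constants therefore gives no bound on the depth.

### 2.2 Lower bound

A vector of rational functions has *degree at most $D$* if it can be written over a common denominator using polynomials of degree at most $D$. The key point is that a block multiplies the degree by only one power of $N$.

**Lemma 1.** *Let $T\ge1$, let $\mathcal N$ have size $P$, and put $K=2+PMT\log(2N)$. There is a rational map $R$ of degree at most $K^C(NK^C)^M$ such that*
$$|R(x',t)-\mathcal N(x,t)|\le2^{-K}\quad\text{if }(x,t)\in\Omega\times[0,T],\ \ |x'-x|\le2^{-K^C}.$$
*Its denominator does not vanish at these points, and $C$ depends only on $\ell$, $d$ and $\Omega$. Without condition (c), the same holds with $(N^2K^C)^M$ in place of $(NK^C)^M$.*

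*Proof.* The computation has $O(M)$ stages: affine layers, activations, inner products and softmax averages. Softmax averages are convex combinations, and inner products enter only as logits. Hence every intermediate quantity is bounded by $2^{K^{O(1)}}$.

Within distance one of its true input, each stage is $2^{K^{O(1)}}$-Lipschitz in the maximum norm. So it suffices to approximate the input and every stage within $2^{-K_1}$, where $K_1$ is a sufficiently large fixed power of $K$.

By Newman's theorem [6], $|s|$ is approximated on $[-1,1]$ within $3e^{-\sqrt n}$ by a rational function of degree $O(n)$. After scaling, ReLU and clipping have approximants of the required accuracy and degree $K^{O(1)}$ on the whole range needed. For tanh, first clip to $[-K_1,K_1]$ and then use polynomial approximation, which needs degree $K^{O(1)}$ because tanh is analytic in a strip. Thus a feed-forward map multiplies degrees by $K^{O(1)}$.

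Suppose each token has degree at most $D$. By (c), we may replace the exponential in (3) by a Taylor polynomial of degree $K^{O(1)}$, with negligible relative error on $[-P-1,P+1]$. Each summand then involves two tokens and has degree at most $K^{O(1)}D$. Degrees add under sums and quotients, so the new token has degree at most $NK^{O(1)}D$. Iterating proves the first claim.

Without (c), write the $j$th softmax weight as $1/\sum_l e^{a_{il}-a_{ij}}$. Clip each difference to $[-K_2,K_2]$, where $K_2$ is a larger power of $K$. This changes the weight by at most $Ne^{-K_2}$. Each weight now has an approximant of degree at most $NK^{O(1)}D$, and the sum over $j$ has degree at most $N^2K^{O(1)}D$. ∎

**Theorem 1 (lower bound).** *Suppose Assumption 1 holds and $h_\mu>0$. For every $\eta>0$ there are $\varepsilon>0$ and $T_0$ such that, for $T\ge T_0$, every network of size $P$ with $E_\mu\le\varepsilon$ satisfies*
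$$M\,(\log N+C\log K)\ \ge\ \Big(\frac{h_\mu}{u(\mu)}-\eta\Big)T .\tag{4}$$
*Here $K$ is as in Lemma 1 and $C$ depends only on $\ell$, $d$ and $\Omega$. Without condition (c), the inequality holds with $2\log N$ in place of $\log N$.*

*Proof.* Take $\varepsilon_1$ from (T2) with $r=1$. By (T3) and Egorov's theorem, we can choose $\xi$, a radius $\rho$ and a set $A$ with $\mu(A)\ge\frac12$ so that the following hold for $x\in A$.

- The atom $\xi(x)$ lies in the image of a map $\gamma_x:[0,1]^u\to W^u(x)$, which extends holomorphically to a fixed complex neighbourhood with a fixed bound.
- We have $\mu_x(B_n^u(x,\rho))\le e^{-(h_\mu-\eta)n}$ for all $n$ beyond a fixed threshold.

*Step 1: an accurate leaf.* Put $n=\lfloor T\rfloor$. For some $t_0\in[0,1)$, the function
$$e(y)=\frac1n\sum_{i<n}|\mathcal N(y,t_0+i)-\Phi_{t_0+i}y|$$
has integral at most $2\varepsilon$. Hence $A'=A\cap\{e\le8\varepsilon\}$ has measure at least $\frac14$. Fix $x\in A'$ with $\mu_x(A')\ge\frac14$, and write $\gamma=\gamma_x$.

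For $y\in A'$, call an index $i$ *bad* if its error exceeds $8\sqrt\varepsilon$. There are at most $\sqrt\varepsilon\,n$ bad indices.

*Step 2: counting trajectories.* By analyticity, $\gamma$ is within $2^{-K^C}$ of a polynomial map $\tilde\gamma$ of degree $O(K^C)$. For large $T$, the maps
$$R_i(\sigma)=R(\tilde\gamma(\sigma),t_0+i)$$
therefore have degree at most $D=(NK^{C})^M$, after enlarging $C$.

Place a grid of mesh $c\varepsilon_1$ on a box containing the unit neighbourhood of $\Omega$, with $c$ small. Give each $y=\gamma(\sigma)\in A'\cap\xi(x)$ a label recording:

1. the position of each $R_i(\sigma)$ relative to each grid hyperplane;
2. the set of bad indices;
3. the cell containing $\Phi_{t_0+i}y$, for each bad $i$.

The first item is determined by the signs of $O(n)$ polynomials of degree at most $D$ in $u$ variables. It takes $O((nD)^u)$ values by the sign-pattern bound [21]. If $\varepsilon$ is small enough, the other two items together take at most $e^{\eta n}$ values.

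Two points with the same label are within $\sqrt d\,c\varepsilon_1+16\sqrt\varepsilon+2^{1-K}$ of each other at every time $t_0+i$. Flow back by $t_0$. If $c$ and $\varepsilon$ are small and $T$ is large, each label class lies in one ball $B_n(\cdot,\varepsilon_1)$.

*Step 3: comparing masses.* Apply (T2) to each such ball, and subdivide the parameter cubes into cubes of diameter less than $\rho$. This covers a label class by $O(e^{\eta n})$ sets $B^u_n(y,\rho)$ with $y\in A'\cap\xi(x)$. Consequently
$$\tfrac14\le O\big((nD)^u\big)\,e^{2\eta n}\,e^{-(h_\mu-\eta)n}.$$
Taking logarithms gives (4) with $4\eta$ in place of $\eta$, for large $T$. The last assertion follows from the last assertion of Lemma 1. ∎

### 2.3 Convergence analysis

In the matching construction, each token stores a formula for a long time step and a test for whether that formula applies. Attention selects a valid formula. A uniform grid of initial states would make the number of tokens depend on the Lipschitz constant. To reach the entropy, we use thin curved cells adapted to the flow. We must then find coordinates in such a cell using only polynomials.

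Say that a polynomial has *complexity $K$* if its degree is at most $K$ and its coefficients have modulus at most $2^K$. In a bounded number of variables, a bounded number of compositions keeps the complexity polynomial in $K$.

The next lemma locates roots from nearby critical points, an idea also used in [22].

**Lemma 2.** *For each $n$ there is $C$ with the following property. For $K\ge2$ there is a list of at most $K^C$ complex polynomials in $n$ variables, of complexity $K^C$. If $Q$ is monic of degree $n$ with coefficients bounded by $2^K$, then each root of $Q$ is within $2^{-K}$ of some member of the list evaluated at the coefficients of $Q$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $z$ be a root of $Q$ and $z'$ the nearest root of $Q'$. Put $\Delta=|z-z'|\le2^{K+2}$. The list for $Q'/n$ gives a value $\hat z'$ within $2^{-K-1}$ of $z'$. If $\Delta\le2^{-K-1}$, this value suffices.

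Otherwise, fix a small $\kappa=\kappa(n)$ and choose:

- a power of two $\varrho\in(\kappa\Delta/2,\kappa\Delta]$;
- a point $g\in\kappa\varrho\,\mathbb Z[i]$ such that $c=\hat z'+g$ is within $\kappa\varrho$ of $z$;
- a number $A$, from a fixed log-polar grid, approximating $\varrho Q'(z)$ with relative error at most $\kappa$.

We have $|g|\le3\Delta$ and $2^{-CK}\le|\varrho Q'(z)|\le2^{CK}$. So only $O(K^2)$ triples can occur.

The ratio $Q'(z+w)/Q'(z)$ is a product of factors $1+w/(z-z'_j)$, where $|z-z_j'|\ge\Delta$. It follows that
$$Q(c+\varrho\zeta)/A=\zeta+\sum_{j=0}^nq_j\zeta^j,\qquad |q_j|=O_n(\kappa).$$
Once the triple and the formula for $\hat z'$ are fixed, the $q_j$ are polynomials of complexity $K^{O(1)}$ in the coefficients of $Q$.

By the implicit function theorem, for $q$ in a fixed polydisc the right side has a unique root $Z(q)$ in a fixed disc about zero. This root is bounded and holomorphic in $q$. For small $\kappa$, our $q$ lies in the half-size polydisc and $z=c+\varrho Z(q)$. Replacing $Z$ by its Taylor polynomial of degree $CK$ completes the proof. ∎

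**Lemma 3.** *For $\eta>0$ there are $\varepsilon_1,\tau_0,C$ with the following property. Let $\tau\ge\tau_0$ be an integer and $K\ge\tau$. Suppose $A\subset\Omega$ is covered by $n_0$ balls $B_\tau(\cdot,\varepsilon_1)$. Then there is a list of at most $n_0e^{3\eta\tau}$ pairs $(S,V)$ of real polynomials in $(x,s)$ such that:*

1. *$S\ge0$ is scalar with complexity $\tau^C$, and $V$ is $\mathbb R^d$-valued with complexity $K^C$;*
2. *$S(x,s)\le2$ implies $|V(x,s)-\Phi_s(x)|\le2^{-K}$;*
3. *for each $(x,s)\in A\times[0,\tau]$, some pair has $S(x,s)\le1$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant for $b$ on a complex neighbourhood of $\Omega$. Put
$$\delta=e^{-2L\tau},\qquad \rho=e^{-\eta\tau/d}.$$
Fix an integer $r\ge2+3Ld/\eta$, so that $\rho^r=o(\delta)$. Take $\varepsilon_1$ from (T2).

*Step 1: polynomial cells.* Apply (T2) with $\gamma$ an affine cube containing $\Omega$. Split each parameter cube into cubes of side at most $\rho$. This gives $O(n_0e^{2\eta\tau})$ pieces.

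In each piece whose image meets $A$, choose $\sigma_*$ with $x_*=\gamma\psi(\sigma_*)\in A$. For $i<\tau$, let $p_i$ be the Taylor polynomial of degree $r-1$ at zero of
$$\sigma\mapsto f^i\gamma\psi(\sigma_*+\rho\sigma).$$
The nonconstant coefficients of $p_i$ are $O(\rho)$. For large $\tau$, every $x\in A$ in the image of the piece is within $\delta$ of $p_0([-1,1]^d)$.

*Step 2: coordinates in a cell.* For such an $x$, let $\sigma\in\mathbb R^d$ minimize
$$|p_0(\sigma)-x|^2+\delta^2\sum_j\sigma_j^{2r}.$$
This is a standard deformation in real algebraic geometry [21]. The minimum is at most $(d+1)\delta^2$, so both $\sigma$ and $(x-p_0(\sigma))/\delta$ are bounded.

The critical point equations are
$$\sigma_j^{2r-1}=-\frac{1}{r\delta^2}\langle p_0(\sigma)-x,\partial_jp_0(\sigma)\rangle .$$
Their right sides have degree at most $2r-3$ in $\sigma$. Form the vector of all monomials in $\sigma$ with every exponent below $2r-1$. It is nonzero, since it contains $1$. Multiply it by $\sigma_j$ and reduce using these equations. Each substitution lowers the total degree, so boundedly many substitutions suffice.

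It follows that $\sigma_j$ is an eigenvalue of a matrix of fixed size. The entries are polynomials in $x$ of bounded degree, with coefficients at most $\delta^{-C}$.

Apply Lemma 2, with parameter $C\tau$, to these $d$ characteristic polynomials, and take real parts. We obtain $\tau^{O(1)}$ polynomial maps $\hat\sigma(x)$ of complexity $\tau^{O(1)}$. For each of our points $x$, one of them is within $\delta$ of $\sigma$. Define
$$\hat y(x)=\big(x-p_0(\hat\sigma(x))\big)/\delta .$$
For that member of the list, $|\hat\sigma|^2+|\hat y|^2\le R_0^2$, where $R_0$ depends only on $d$ and $r$.

*Step 3: analyticity in these coordinates.* The function $f\circ p_i-p_{i+1}$ is holomorphic and bounded for $|\sigma|\le c/\rho$, and it vanishes to order $r$ at zero. By the Schwarz lemma, it is $O(\rho^r)$ on the complex polydisc of radius $4R_0$.

For $\sigma$ and $y$ in that polydisc, induction on $i$ now gives
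$$|f^i(p_0(\sigma)+\delta y)-p_i(\sigma)|\le Ce^{Li}\delta\le Ce^{-L\tau}.$$
Since $p_i(\sigma)=f^ix_*+O(\rho)$, the orbit stays in the complex neighbourhood where these estimates apply. Therefore
$$G(\sigma,y,s)=\Phi_s\big(p_0(\sigma)+\delta y\big)$$
is holomorphic and uniformly bounded for such $\sigma,y$ and for $\operatorname{dist}(s,[0,\tau])\le4c_0$. Here $c_0>0$ is fixed.

For $s_0\in c_0\mathbb Z\cap[0,\tau]$, let $\tilde G$ be the Taylor polynomial of $G$ at $(0,0,s_0)$ of degree $CK$. Set
$$S=\frac{|\hat\sigma(x)|^2+|\hat y(x)|^2}{2R_0^2}+\frac{(s-s_0)^2}{2c_0^2},\qquad V=\tilde G(\hat\sigma(x),\hat y(x),s).$$
If $S\le2$, the arguments lie in the half-size polydisc. Also $p_0(\hat\sigma)+\delta\hat y=x$ identically. This proves property 2. Properties 1 and 3 follow from Step 2. The number of pairs is at most $n_0e^{2\eta\tau}\tau^{O(1)}$, which is at most $n_0e^{3\eta\tau}$ for large $\tau$. ∎

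We also need a quantitative form of a standard construction [23].

**Lemma 4.** *A monomial $w^\alpha$ of degree at most $K$, in a bounded number of variables, is approximated within $2^{-K}$ on $|w|\le2^K$ by one hidden layer of $K^C$ tanh units with parameters at most $2^{K^C}$.*

*Proof.* Put $m=|\alpha|$. The derivative $\tanh^{(m)}$ is a nonzero integer polynomial of degree $m+1$ in $\tanh$. Hence, for some $a$ with $\tanh a\in\{j/(m+3):0\le j\le m+1\}$, we have $|\tanh^{(m)}a|\ge(m+3)^{-m-1}$. Now
$$w^\alpha=\partial_\lambda^\alpha\tanh(a+\lambda\cdot w)\big|_{\lambda=0}\Big/\tanh^{(m)}a .$$
Replace the derivative by a mixed difference quotient with step $2^{-K^{C'}}$. This uses $\prod_i(\alpha_i+1)$ units. Since $|\tanh^{(j)}|\le(Cj)^j$ on $\mathbb R$, a large fixed $C'$ gives the required accuracy. ∎

**Theorem 2 (construction).** *Suppose Assumption 1 holds. Let $(h,E)$ be either $(h_{\rm top},E_\infty)$ or $(h_\mu,E_\mu)$. For $\eta,\varepsilon>0$ there are $C,T_0$ such that, whenever $T\ge T_0$ and $T^C\le N\le e^T$, some network of size $T^C$ has $E\le\varepsilon$ and*
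$$M\le(h+\eta)\frac{T}{\log N}+3 .$$
*Its blocks are identical and have the form (3), with one head and at most two hidden tanh layers in each feed-forward map.*

*Proof.* We may take $\eta<1$ and prove the bound with $O(\eta)$ in place of $\eta$.

*Step 1: long and short steps.* Fix an integer $m$ with $m\eta\ge h_{\rm top}+4\eta$. Let $\tau$ be the largest multiple of $m$ with $(h+5\eta)\tau\le\log N$. Put
$$J=\lceil T/\tau\rceil,\qquad M=\lceil(1+\eta)J\rceil .$$
This $M$ satisfies the required bound.

For uniform error take $A=\Omega$. For mean error take $A$ from (T1), with $\mu(A)\ge1-\beta$ and $\beta$ to be chosen. Let $K$ be a large power of $T$. Lemma 3 gives two lists:

- a *long list* of at most $e^{(h+4\eta)\tau}$ pairs, for $A$ and horizon $\tau$;
- a *short list* of at most $e^{\eta\tau}$ pairs, for $\Omega$ and horizon $\tau/m$.

*Step 2: tokens.* All tokens carry the same state $(x,s,z)$. Initially $x$ is the input, $s=t/(mJ)$, and the counter $z$ equals $mJ$. For each $i\in\{0,\dots,mJ\}$, create the following tokens, with one token for each pair in the relevant list.

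| Type | Present when | Score $Y$ | Increment of $(x,z)$ |
|---|---|---|---|
| long | $i>0$ and $m$ divides $i$ | $S(x,ms)+10(z-i)^2$ | $(V(x,ms)-x,\,-m)$ |
| short | $i>0$ | $S(x,s)+10(z-i)^2$ | $(V(x,s)-x,\,-1)$ |
| idle | $i=0$ | $10z^2$ | $(0,0)$ |

Set $Y'=Y$ for long tokens and $Y'=10$ for the others. There are at most $3(mJ+1)e^{(h+4\eta)\tau}$ tokens. This is at most $N$ when $N\ge T^C$ with $C$ large. Fill the remaining positions with copies.

Each token stores the coefficients of $Y$, $Y'$ and its increment in its positional encoding. These polynomials are sums of terms of the form "stored coefficient times monomial in $(x,s,z)$". By Lemma 4, one hidden layer of size $K^{O(1)}$, shared by all tokens, evaluates them within $2^{-K}$ for $|(x,s,z)|\le K$. Let $\mathcal F_v$ return the computed increment, and zero in all other coordinates.

*Step 3: attention.* Let $\theta\in(1.2,1.8)$ and $\omega=c/T$, with $\theta$ and the small constant $c$ chosen below. Put
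$$\chi(Y)=\tfrac12\big(1+\tanh(2(\theta-Y)/\omega)\big).$$
Thus $\chi\ge0.98$ for $Y\le\theta-\omega$, and $\chi\le0.02$ for $Y\ge\theta+\omega$.

Take the query to be the constant $1$, and the key to be $\Lambda(\chi(Y)+\chi(Y'))$, using the computed scores. All tokens receive the same update, and every logit lies in $[0,2\Lambda]$. Choose $\Lambda=K^{O(1)}$ so large that tokens at least $\Lambda/2$ below the top logit contribute at most $2^{-K}$ in total.

Define the checkpoint scores along the true orbit by
$$Z_j=\min_{\text{long list}}S\big(\Phi_{jt/J}x,\ t/J\big),\qquad 0\le j<J.$$
Call the input *clear* if $|Z_j-\theta|\ge2\omega$ for all $j$.

For a clear input, the network follows this schedule. At checkpoint $j$ it makes one long step if $Z_j<\theta$, and $m$ short steps otherwise. Once the counter reaches zero, it idles.

We verify this by induction over the blocks. Suppose the state error so far is at most $CMe^{LT}2^{-K}$. The scores have complexity $T^{O(1)}$, with exponent independent of $K$. For $K$ a large enough power of $T$, each computed score is therefore within $\omega$ of its exact value, both at the true state and at the computed state.

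Call a token *valid* if its computed score is below $\theta+\omega$. A valid token has the correct counter value and satisfies $S\le2$ at the computed state. Invalid tokens have logit at most $0.04\Lambda$.

- If a long step is due, some long token has logit at least $1.96\Lambda$. Short and idle tokens have logit at most $1.02\Lambda$.
- Otherwise all long tokens are invalid. Some token of the required type has logit at least $0.98\Lambda$, by property 3 of Lemma 3 or because it is idle.

In both cases, up to a negligible remainder, attention averages valid tokens of a single type. By property 2 of Lemma 3, all of them propose the same step within $O(2^{-K})$. Ties between them are harmless.

Each block thus adds an error $O(2^{-K})$. The remaining flow amplifies it by at most $e^{LT}$, which closes the induction.

*Step 4: the error.* Use the output map $x\mapsto R_1\tanh(x/R_1)$, coordinatewise. Choose $R_1$ so large that it differs from the identity by at most $\varepsilon/4$ near $\Omega$. Whenever the schedule finishes on a clear input, the error is at most $\varepsilon/2$. On every input it is bounded by a constant $C_\varepsilon$.

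If $A=\Omega$, then $Z_j\le1$ always. Every input is clear and finishes in $J$ blocks. This proves the uniform case.

For mean error, draw $x$ from $\mu$ and $t$ uniformly from $[0,T]$. Put $\varepsilon'=\varepsilon/(4C_\varepsilon)$. For small $c$, the interval $(1.2,1.8)$ contains more than $J/\varepsilon'$ disjoint windows of width $4\omega$. One of them contains some $Z_j$ with probability at most $\varepsilon'$. Take $\theta$ to be its centre.

By invariance of $\mu$, the expected number of checkpoints outside $A$ is at most $\beta J$. Choose $\beta=\eta\varepsilon'/m$. With probability at least $1-\varepsilon'$ there are at most $\eta J/m$ such checkpoints, and then the schedule needs at most $M$ blocks. Hence
$$E_\mu\le\varepsilon/2+2\varepsilon'C_\varepsilon=\varepsilon .\qquad∎$$

## 3 Main results and examples

### 3.1 The entropy law

Let $M_\infty(T,N,P,\varepsilon)$ be the least number of blocks in a network of size $P$ with $E_\infty\le\varepsilon$. Define $M_\mu$ in the same way using $E_\mu$.

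**Theorem 3.** *Suppose Assumption 1 holds and $d\ge3$. Let $N=N(T)$ and $P=P(T)$ satisfy*
$$\log T=o(\log P),\qquad\log P=o(\log N),\qquad\log N=o(T).$$
*Let $(h,M_*)$ be $(h_{\rm top},M_\infty)$, or $(h_\mu,M_\mu)$ for an ergodic measure $\mu$. Then*
$$\frac h{d-2}\ \le\ \lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{M_*\log N}{T}\ \le\ \lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{M_*\log N}{T}\ \le\ h .$$
*In particular, both limits equal $h$ when $d=3$. In any dimension, both equal $h_\mu$ for mean error if $u(\mu)=1$.*

*Proof.* Theorem 2 gives the upper bound, and shows that $M_*\le T$ for large $T$. Hence $\log K=o(\log N)$ in Theorem 1.

If $h=0$ there is nothing more to prove. Otherwise (4) and (2) give the lower bounds for mean error. For uniform error, use $M_\infty\ge M_\mu$ and take the supremum over $\mu$ by (T1). ∎

Polynomial contexts already have the same order of growth.

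**Corollary 1.** *Suppose Assumption 1 holds and $h_\mu>0$. For small fixed $\varepsilon$ there is $C$ such that, for $P=T^C$, $T^C\le N\le e^T$ and large $T$, both $M_\mu$ and $M_\infty$ are $\Theta(T/\log N)$. This remains true without condition (c).*

*Proof.* Apply Theorems 1 and 2, noting that $\log K=O(\log N)$ for an optimal network. ∎

### 3.2 Examples

**Example 1: The Lorenz system.** At the classical parameters $(10,28,8/3)$, the attractor carries an ergodic physical measure whose entropy equals its positive Lyapunov exponent $\lambda_1$ [24, 25]. In the regime and sense of Theorem 3,
$$M_\mu=(\lambda_1+o(1))\,\frac{T}{\log N}.$$
Numerically, $\lambda_1\approx0.906$.

**Example 2: Sensitivity without entropy.** Take $\ddot x=x-x^3$ on an energy sublevel set containing the saddle in its interior. The Lipschitz constant of $\Phi_T$ is at least $e^T$, but $h_{\rm top}=0$ by (2). Theorem 2 gives $M_\infty\log N=o(T)$ in the regime of Theorem 3. Exponential sensitivity alone therefore does not force the depth of Corollary 1.

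**Example 3: Higher dimension.** Two uncoupled Lorenz systems have twice the topological entropy of one. Two heads can solve them side by side with no extra blocks. So the equality in Theorem 3 does not extend to all dimensions.

## 4 Discussion

### 4.1 Effect of $N$ and $M$, and cost

For a three-dimensional flow of positive entropy, in the regime of Theorem 3, halving the depth requires squaring the context length, to leading order in the exponent. Untying the blocks or adding heads does not change the leading term.

In any dimension, positive entropy rules out the logarithmic-depth shortcuts available for finite automata. By (4), reaching a small fixed error with $M\le T^{1-a}$ blocks, where $0<a<1$, requires $NP\ge\exp(cT^a)$.

The construction has $T^{O(1)}$ shared parameters and $NT^{O(1)}$ positional ones, and uses weights as large as $2^{T^{O(1)}}$. The exponents depend on the system and on $\eta$. The theorems concern the existence of networks in exact arithmetic. They do not assert that training finds them.

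### 4.2 Summary

- With bounded logits, a block increases algebraic degree by a factor $N$, up to powers of the remaining size parameters. Entropy on unstable manifolds turns this into a lower bound on depth.
- For an analytic flow, about $e^{h\tau}$ polynomial formulas suffice for a step of length $\tau$, and one attention head selects among them.
- The two bounds agree in dimension three.

### 4.3 Future work

- Find the exact constant when there are several unstable directions.
- Decide whether unbounded logits can gain the factor two left by Theorem 1, and whether the bound on the weights can be removed.
- Extend the law to attractors of dissipative partial differential equations.
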